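# The cost of width in online learning with ReLU and smooth soft committee machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldt, Advani, Saxe, Krzakala and Zdeborová predicted that the final generalisation error of a two-layer network trained by online stochastic gradient descent (SGD) grows linearly with its number of surplus hidden units. They derived this perturbatively at an assumed fixed point for sigmoidal and linear networks, and left the ReLU case open. We prove the law for ReLU networks and find its constant. Once a student with $K$ hidden units falls below a fixed error threshold, its time-averaged error is $\eta\sigma^2K/8$ to leading order, where $\eta$ is the learning rate and $\sigma^2$ the noise variance. No initialisation does better, and a lower bound of the same order holds at every width, learning rate and noise level. For a class of smooth activations that includes GELU and SiLU, we obtain the small-noise error to all orders in $\eta$. The results concern SGD itself, allow correlated teachers, and use no ansatz.

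## 1 Introduction

A network trained at a constant learning rate on noisy labels never comes to rest. Its weights keep fluctuating, and this sets a floor under the generalisation error. How the floor depends on the size of the network is a basic question about over-parameterisation.

Goldt et al. [1] studied it for soft committee machines, that is, two-layer networks with unit output weights. A student with $K$ hidden units learns from a teacher with $M$ hidden units, so that $L=K-M$ units are surplus. Their main result is the law $\epsilon_g^*\sim\eta\sigma^2L$ for the final error. For the error-function activation and orthonormal teacher weights, an eight-parameter ansatz and an expansion in the noise and the learning rate gave

$$\epsilon_g^*\simeq\frac{\eta\sigma^2}{2\pi}\Big(L+\frac{M}{\sqrt3}\Big).\tag{1}$$

For ReLU networks the law rests on simulations, both in [1] and in the later paper [2].

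**Main contributions.** We read $\epsilon_g^*$ as a long-time average, taken after the limit of large input dimension. For ReLU networks, any teacher with linearly independent weights, and any $\eta<2/K$, we prove

$$\frac{\eta\sigma^2K}{8}\,(1-o(1))\;\le\;\epsilon_g^*\;\le\;\frac{\eta\sigma^2K}{8-4\eta K}\,(1+o(1))\qquad\text{as }\eta\sigma^2\to0.\tag{2}$$

The lower bound holds from every initial condition. The upper bound holds once the error has fallen below a threshold that is independent of the noise and the dimension (Theorem 3). Two further results accompany (2):

- a non-asymptotic lower bound of order $\eta\sigma^2K$, with no smallness assumption, for ReLU, GELU, SiLU and related activations (Theorem 2);
- a closed formula for the small-noise error of smooth networks, exact in $\eta$, which extends (1) to other activations and to correlated teachers (Theorem 4).

The equations of motion for online learning go back to [3, 4]. They are justified for regular activations on bounded time intervals in [2, 5, 6]. Their ReLU version is studied in [7, 8]. The fluctuations of constant-step SGD have been analysed for strongly convex losses [9], near the minimisers of smooth models with label noise [10, 11], and at flat minimisers [12]. The over-parameterised ReLU loss is harder: it is non-smooth, and it is neither locally convex nor Polyak–Łojasiewicz near its minimisers [13].

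The closest rigorous work treats this loss, or a variant of it, without label noise. Zhou, Ge and Jin [14] prove local convergence, and Xu and Du [15] and Zhu, Liu and Cevher [16] prove convergence from suitable initialisations. We borrow from [14, 15] the use of test functions, the splitting of the residual into an averaged unit and a non-negative remainder, and the comparison with a perfect student. Xu and Du also use a potential that measures the spread of the student's units. Our sum rule is a fluctuation–dissipation relation in the spirit of Yaida [17], although we assume no stationary state. To our knowledge, these works neither determine the noise floor nor prove its growth with the width.

Sec. 2 describes the model and Sec. 3 states the theorems. Sec. 4 discusses initialisation and the limits of the results, and Sec. 5 concludes. The proofs are in the appendices.

## 2 Setup

### 2.1 Teacher and student share an activation function

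Inputs are $x\sim\mathcal N(0,I_N)$, and $\langle\cdot\rangle$ is the average over $x$. We write $\|\cdot\|_q$ for the $L^q$ norm, $\|\cdot\|=\|\cdot\|_2$, and $|\cdot|$ for the Euclidean norm.

We absorb the factor $1/\sqrt N$ of [1] into the weights. The teacher's weights $B_1,\dots,B_M$ and the student's weights $w_1,\dots,w_K$ then give local fields $\nu_m=B_m\cdot x$ and $\lambda_k=w_k\cdot x$. For a Lipschitz activation $g$, the residual and the generalisation error are

$$\Delta=\sum_{k=1}^Kg(\lambda_k)-\sum_{m=1}^Mg(\nu_m),\qquad \epsilon_g=\tfrac12\|\Delta\|^2 .$$

The matrix $T_{nm}=B_n\cdot B_m$ does not depend on $N$.

### 2.2 Each sample is used once

With a fresh input $x^\mu$ and independent label noise $\zeta^\mu\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, the update is

$$w_k^{\mu+1}=w_k^\mu-\frac\eta N\,(\Delta-\zeta^\mu)\,g'(\lambda_k)\,x^\mu .\tag{3}$$

If $g$ has a kink at the origin, we assume that no $w_k^0$ is zero. Almost surely no $w_k^\mu$ is then ever zero.

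Time is measured by $\alpha=\mu/N$, and a bar denotes the time average over $[0,\alpha]$. A statement holds *with overwhelming probability* if, for every $p$ and all $N\ge N_0$, it holds with probability at least $1-N^{-p}$ simultaneously for all $0<\alpha\le N^p$. Here $N_0$ may depend on $p$ and on all parameters, but not on the initial weights.

### 2.3 SGD solves the equations of motion approximately over long times

The order parameters are $Q_{ik}=w_i\cdot w_k$ and $R_{km}=w_k\cdot B_m$. For a polynomial $U(Q,R)$, viewed as a function of $w$, define

$$\mathcal DU=-\sum_k\big\langle\Delta\,g'(\lambda_k)\,\nabla_{w_k}U\cdot x\big\rangle+\eta\sum_{i,k}\frac{\partial U}{\partial Q_{ik}}\big\langle(\Delta^2+\sigma^2)g'(\lambda_i)g'(\lambda_k)\big\rangle .\tag{4}$$

In the time $t=\eta\alpha$, the equations of motion of [1, 3, 4] read $dU/dt=\mathcal DU$. For SGD we put $w(t)=w^{\lfloor Nt/\eta\rfloor}$.

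**Lemma 1.** *Fix $W,p>0$, and let $t_*$ be the first time at which $|w(t)|\ge W$. For large $N$, with probability at least $1-N^{-p}$, every monomial $U$ of degree at most three in $(Q,R)$ satisfies*

$$\Big|U(t')-U(t)-\int_t^{t'}\mathcal DU\Big|\le N^{-1/4}(1+t'-t)\qquad\text{for all }0\le t\le t'\le\min(t_*,N^{p+1}).\tag{5}$$

By linearity, (5) holds up to a constant factor for all polynomials of degree at most three with bounded coefficients, even if they are chosen after seeing the trajectory.

The proofs of Theorems 3 and 4 are deterministic given (5). Both theorems therefore also hold, for all $\alpha>0$, for every solution of the equations of motion whose overlaps form a Gram matrix (with $Q_{kk}>0$ if $g$ has a kink). No uniqueness of solutions is needed.

## 3 Asymptotic generalisation error of over-parameterised students

### 3.1 A lower bound holds at every width, learning rate and noise level

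**Theorem 2.** *Let $g(u)=c_0u+h(u)$, where $c_0>0$ and $h$ is even and $\Lambda$-Lipschitz. Put $c_1=c_0+\sqrt{c_0^2+\Lambda^2}$. For all $N,K,M,\eta,\sigma$, every teacher, every initial condition and every $\alpha\in\{1/N,2/N,\dots\}$,*

$$\mathbb E\,\overline{\epsilon_g}\;\ge\;\frac{c_0^3}{2c_1}\,\eta\sigma^2K\,\Big(1-\frac1{\alpha N}-\frac1{c_0c_1\eta K\alpha}\Big).\tag{6}$$

#### 3.1.1 Discussion

The hypothesis covers ReLU, leaky ReLU, GELU, SiLU and softplus. For ReLU the prefactor is $(\sqrt2-1)/8$. For $g(u)=u$ it is $1/4$, the exact small-$\eta$ constant found in [1].

The mechanism is that label noise moves the sum of all weight vectors coherently, and this sum fixes the odd part of the student's output. Lower bounds on the distance of SGD iterates from a minimiser appear in [18]. Eq. (6) bounds the error itself and identifies its dependence on the width.

### 3.2 ReLU networks obey a sum rule

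**Theorem 3.** *Let $g(u)=\max(u,au)$ with $0\le a<1$, let $T$ be positive definite, and let $K\ge M$. Fix $\eta_0<2/K$ and $\beta\in(0,1)$. There are $\epsilon_0,s_0,C>0$, depending only on $a,T,K,\eta_0,\beta$, such that the following holds whenever $\eta\le\eta_0$ and $\eta\sigma^2\le s_0$. Put*

$$S=\sum_kg'(\lambda_k)^2,\qquad\Gamma=\frac{1+a^2}{2}K,\qquad E(\alpha)=\beta\eta\sigma^2+\frac C{\eta\alpha}.$$

*(i) If $\epsilon_g(w^0)\le\epsilon_0$, then with overwhelming probability $\epsilon_g$ stays below $\beta$ and*

$$\Big|\,4\,\overline{\epsilon_g}-\eta\,\overline{\langle\Delta^2S\rangle}-\eta\sigma^2\Gamma\,\Big|\le E(\alpha).\tag{7}$$

*Since $a^2K\le S\le K$, it follows that*

$$\frac{\eta\sigma^2\Gamma-E(\alpha)}{4-2a^2\eta K}\le\overline{\epsilon_g}\le\frac{\eta\sigma^2\Gamma+E(\alpha)}{4-2\eta K}.\tag{8}$$

*(ii) For every initial condition, the lower bound in (8) holds with overwhelming probability.*

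#### 3.2.1 Discussion

Setting $a=0$ gives (2). At small learning rate, each ReLU unit thus costs $\eta\sigma^2/8$, however the student divides its units among those of the teacher. As $a\to1$, the leading terms on both sides of (8) tend to $\eta\sigma^2K/(4-2\eta K)$, the formula of [1] for linear networks.

The upper bound in (2) is attained, so its pole at $\eta K=2$ is genuine. Take $a=0$ and $M=1$, and start with equal student units. They remain equal, and so

$$\langle\Delta^2S\rangle=2K\epsilon_g-K\langle g(\nu_1)^2\,1_{\lambda_1<0}\rangle .$$

By Lemma 6 below, the angle between $w_1$ and $B_1$ is $O(\sqrt{\epsilon_g})$. The last average is therefore $O(\epsilon_g^{3/2})$, and (7) gives the claim.

The difficulty in the proof is that the perfect students form a non-smooth set, along which the student drifts. Units may shrink to the scale of the noise, change direction and grow again. We divide time into epochs, in each of which a gap separates the norms of the small units from those of the large ones. A single bounded potential then adds up the contributions of all epochs.

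### 3.3 Smooth networks admit a closed formula

Let $g\in C^3$ be non-linear, with bounded first three derivatives and $g(0)=0\ne g'(0)$. If $L\ge2$, assume also that $g''(0)\ne0$. GELU, SiLU and the centred softplus $\log\frac{1+e^u}2$ satisfy these conditions for every $L$.

Let $G=\sup|g'|$ and $w^*=(B_1,\dots,B_M,0,\dots,0)$. Define the vector $\psi$ by $\psi_m=g'(\nu_m)$ for $1\le m\le M$ and $\psi_0=\sqrt L\,g'(0)$, dropping the index $0$ if $L=0$. For symmetric matrices $X$, put

$$A=\langle\psi\psi^\top\rangle,\qquad\mathcal LX=AX+XA-\eta\big\langle(\psi^\top X\psi)\,\psi\psi^\top\big\rangle .$$

Operators of this form are familiar from least-mean-squares regression [19].

**Theorem 4.** *Let $g$ be as above, $T$ positive definite and $K\ge M$. Fix $\eta_0<2/(KG^2)$ and $\beta>0$. There are $\delta,s_0,C>0$, depending only on $g,T,K,\eta_0,\beta$, with the following property. If $\eta\le\eta_0$, $\eta\sigma^2\le s_0$ and $|w^0-w^*|\le\delta$, then $\mathcal L$ is invertible and, with overwhelming probability,*

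$$\Big|\,\overline{\epsilon_g}-\frac{\eta\sigma^2}2\operatorname{tr}\big(A\,\mathcal L^{-1}A\big)\Big|\le\beta\eta\sigma^2+\frac C{\eta\alpha}.\tag{9}$$

#### 3.3.1 Discussion

Since $\mathcal L^{-1}A=I/2+O(\eta)$, the leading term at small learning rate is

$$\epsilon_g^*\simeq\frac{\eta\sigma^2}4\Big(L\,g'(0)^2+\sum_m\langle g'(\nu_m)^2\rangle\Big).\tag{10}$$

A surplus GELU or SiLU unit therefore costs $\eta\sigma^2/16$, half as much as a ReLU unit. Inserting $g(u)=\operatorname{erf}(u/\sqrt2)$ and $T=I$ into (10) returns (1), which is thereby proved for $L\le1$ and initial weights near $w^*$.

For $L\ge2$, Theorem 4 does not follow from linearisation, because the Hessian at $w^*$ vanishes on $(L-1)N$ directions. The proof shows that these directions stay confined and contribute only $o(\eta\sigma^2)$.

## 4 Discussion

### 4.1 SGD reaches the threshold when gradient descent does

Some hypothesis on the initial condition is necessary in Theorem 3(i). If $M\ge2$ and the student's units start equal, they stay equal and cannot fit the teacher. The loss can also have spurious local minima [8, 20]. At small learning rate, however, the hypothesis is inherited from noiseless training.

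**Proposition 5.** *Let $g$ be the ReLU, and fix $\sigma,\tau,\kappa>0$. Suppose that gradient descent on $\epsilon_g$, started at $w^0$ with step size $\eta/N$, reaches error $\epsilon_0/2$ within $\tau N/\eta$ steps, and that $\kappa\le|w_k|\le1/\kappa$ for all $k$ until then. With probability at least $1-C\eta$, SGD has bounded error up to that step and error at most $\epsilon_0$ at that step. The constants do not depend on $\eta$ or $N$.*

Xu and Du [15] verify this hypothesis for $M=1$. Let the initial entries be i.i.d. $\mathcal N(0,\varsigma^2/N)$, with $\varsigma$ a small constant depending on $K$ and $|B_1|$. They show that, with probability tending to one as $N\to\infty$, gradient descent with a small step $\gamma$ keeps all norms between positive constants. After a bounded time $\gamma\mu$, its error is $O((\gamma\mu)^{-3})$. For a single teacher unit, the law $\epsilon_g^*\simeq\eta\sigma^2K/8$ therefore holds from this random initialisation, with probability $1-O(\eta)-o_N(1)$.

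### 4.2 Some cases remain outside the theorems

Theorem 4 excludes odd activations with $L\ge2$, including the error function. For these, two units with opposite weights cancel exactly, so $w^*$ is not an isolated minimiser. The thresholds in Theorems 3 and 4 deteriorate with $K$, and only Theorem 2 is uniform in the width. Finally, we control time averages and do not prove that $\epsilon_g(\alpha)$ converges.

## 5 Concluding perspectives

The linear growth of the error with the width, predicted in [1], holds for ReLU networks and for a broad class of smooth ones, with explicit constants. For the usual rectifying activations, no initialisation avoids it. It remains to find the ReLU error to all orders in $\eta$. By (7), this amounts to computing the single average $\overline{\langle\Delta^2S\rangle}$.

# APPENDICES

Throughout, $s=\eta\sigma^2$ and $t=\eta\alpha$.

## A Proof of Lemma 1

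Before time $t_*$, one step changes $R_{km}$ by $-\frac\eta N(\Delta-\zeta)g'(\lambda_k)\nu_m$. It changes $Q_{ik}$ by

$$-\frac\eta N(\Delta-\zeta)\big(g'(\lambda_i)\lambda_k+g'(\lambda_k)\lambda_i\big)+\frac{\eta^2}N(\Delta-\zeta)^2g'(\lambda_i)g'(\lambda_k)\frac{|x|^2}N .$$

These increments have conditional $L^q$ norm $O(1/N)$ for every $q$. Also $\||x|^2/N-1\|=\sqrt{2/N}$. By Taylor's formula, the increment of $U$ has conditional $L^q$ norm $O(1/N)$ and conditional mean $\frac\eta N\mathcal DU+O(N^{-3/2})$.

Subtract the conditional means, and set the resulting martingale differences to zero from $t_*$ on. By the Burkholder and Minkowski inequalities, their sum over $n$ consecutive steps has $L^q$ norm $O(\sqrt n/N)$. It therefore exceeds $N^{-1/3}(1+n/N)$ with probability $O(N^{-q/6})$.

Take $q$ large, and use a union bound over the $O(N^{2p+4})$ intervals of steps and the finitely many monomials. Rounding $t$ and $t'$ to steps costs $O(1/N)$. ∎

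## B Proof of Theorem 2

Let $V=\sum_kw_k-\sum_mB_m$. The odd part of $\Delta$ under $x\mapsto-x$ is $\Delta_o=c_0V\cdot x$. If $\Delta_e$ is the even part, then $\|\Delta_o\|^2+\|\Delta_e\|^2=2\epsilon_g$.

Write $J=\sum_kg'(\lambda_k)=c_0K+J_o$, where $J_o$ is odd and $|J_o|\le\Lambda K$. By (3), the quantity $Y=c_0^2|V|^2=\|\Delta_o\|^2$ satisfies

$$\mathbb E[Y^{\mu+1}-Y^\mu\mid w^\mu]=-\frac{2\eta c_0}N\langle\Delta J\Delta_o\rangle+\frac{\eta^2c_0^2}{N^2}\big\langle(\Delta^2+\sigma^2)J^2|x|^2\big\rangle .$$

Odd functions average to zero. Hence $\langle J^2|x|^2\rangle\ge c_0^2K^2N$, and

$$\langle\Delta J\Delta_o\rangle=c_0K\|\Delta_o\|^2+\langle\Delta_eJ_o\Delta_o\rangle\le K\big(c_0\|\Delta_o\|^2+\Lambda\|\Delta_o\|\|\Delta_e\|\big)\le c_1K\epsilon_g .$$

The last step uses that the quadratic form $c_0u^2+\Lambda uv$ has largest eigenvalue $c_1/2$.

Put $\gamma=c_0c_1\eta K/N$, $\epsilon_-=c_0^3sK/(2c_1)$ and $Z_n=\sum_{\mu<n}(\mathbb E\epsilon_g^\mu-\epsilon_-)$. The expected increment of $Y$ is at least $-2\gamma(\epsilon_g-\epsilon_-)$. Summing, and using $0\le Y\le2\epsilon_g$, gives $\mathbb E\epsilon_g^n\ge-\gamma Z_n$.

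Thus $Z_{n+1}\ge Z_n$ whenever $Z_n\le-\epsilon_-/\gamma$, while always $Z_{n+1}\ge Z_n-\epsilon_-$. By induction, $Z_n\ge-\epsilon_-(1+1/\gamma)$. Dividing by $n=\alpha N$ gives (6). ∎

## C Proof of Theorem 3

In this appendix, $c,C>0$ depend only on $a,T,K,\eta_0$.

### C.1 The error controls the geometry of the student

Let $e_m=B_m/|B_m|$ and $u_k=w_k/|w_k|$. Let $m(k)$ maximise $|e_m\cdot u_k|$, with a fixed rule for ties. Let $\theta_k\in[0,\pi]$ be the angle between $w_k$ and $B_{m(k)}$. Put

$$D_k=\{\lambda_k\nu_{m(k)}<0\},\qquad\delta_m=\sum_{k:\,m(k)=m}w_k-B_m,\qquad v_k=w_k-|w_k|e_{m(k)}.$$

Since $g(u)=g'(u)u$, almost everywhere

$$\Delta=\ell+\sum_kr_k,\qquad\ell=\sum_mg'(\nu_m)\,\delta_m\cdot x,\qquad r_k=(1-a)|\lambda_k|1_{D_k}\ge0 .\tag{11}$$

We have $|v_k|\le|w_k|\theta_k$. We also have $r_k\le|v_k\cdot x|$, because $\lambda_k$ and $\nu_{m(k)}$ have opposite signs on $D_k$. Polar coordinates in the plane of $u_k$ and $e_{m(k)}$ give $\mathbb P(D_k)=\theta_k/\pi$ and, for every vector $v$,

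$$\|(v\cdot x)1_{D_k}\|\le|v|\theta_k^{1/2},\qquad\|(u_k\cdot x)1_{D_k}\|^2=\|(e_{m(k)}\cdot x)1_{D_k}\|^2=\frac2\pi\int_0^{\theta_k}\sin^2\phi\,d\phi\asymp\theta_k^3 .\tag{12}$$

**Lemma 6.** *Every student satisfies $\sum_k|w_k|\le C(1+\|\Delta\|)$ and*

$$\sum_m|\delta_m|+\sum_k|w_k|\theta_k^2+\max_k|w_k|\theta_k^{3/2}\le C\|\Delta\| .\tag{13}$$

*Proof.* Let $\hat g_j$ be the normalised Hermite coefficients of $g$. By homogeneity,

$$\|\Delta\|^2=\sum_j\hat g_j^2\,\Big|\sum_k|w_k|u_k^{\otimes j}-\sum_m|B_m|e_m^{\otimes j}\Big|^2 .$$

As $g(u)=\frac{1+a}2u+\frac{1-a}2|u|$, we have $\hat g_j\ne0$ for $j=1$ and for all even $j$. Let $\varphi(u)$ be a fixed linear combination of products of $j$ bounded linear forms, with $j$ equal to one or even. Then

$$\Big|\sum_k|w_k|\varphi(u_k)-\sum_m|B_m|\varphi(e_m)\Big|\le C\|\Delta\| .$$

The choice $\varphi=1$ proves the first claim. For (13), let $\varsigma_k=\pm1$ be the sign of $e_{m(k)}\cdot u_k$, and put $\xi_k=|u_k-\varsigma_ke_{m(k)}|$. We use three more test functions.

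First, take $\varphi(u)=\prod_m(1-(e_m\cdot u)^2)$. It vanishes at each $e_m$. At $u_k$, the factor $m(k)$ is at least $\xi_k^2/2$. The other factors are at least $c$, since the teacher's lines are distinct. Hence $\sum_k|w_k|\xi_k^2\le C\|\Delta\|$.

Second, let $e^1,\dots,e^M$ be the basis of the teacher's span dual to $e_1,\dots,e_M$. The polynomial $f(y)=(5y^3-3y^5)/2$ satisfies $f(y)=y$ and $f'(y)=0$ at $y=0,\pm1$. Therefore $f(e^m\cdot u_k)=\varsigma_k1_{m(k)=m}+O(\xi_k^2)$. Taking $\varphi(u)=(v\cdot u)f(e^m\cdot u)$ for all unit vectors $v$ gives

$$\Big|\sum_{k:\,m(k)=m}\varsigma_kw_k-B_m\Big|\le C\|\Delta\| .\tag{14}$$

Third, $\varphi(u)=v\cdot u$ gives $|\sum_kw_k-\sum_mB_m|\le C\|\Delta\|$. Comparing with (14), we get $|\sum_{\varsigma_k=-1}w_k|\le C\|\Delta\|$. Put $e^*=\sum_me^m$. If $\varsigma_k=-1$, then

$$-e^*\cdot u_k\ge1-|e^*|\xi_k\ge\tfrac12-\tfrac12|e^*|^2\xi_k^2 .$$

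Multiplying by $|w_k|$ and summing yields $\sum_{\varsigma_k=-1}|w_k|\le C\|\Delta\|$.

This estimate and (14) bound the $\delta_m$. Together with $\theta_k\le\pi\xi_k/2$ for $\varsigma_k=1$, it also bounds $\sum_k|w_k|\theta_k^2$. Finally, all $r_k$ are non-negative, so $\|r_k\|\le\|\Delta\|+\|\ell\|\le C\|\Delta\|$. Now (12) gives the last term of (13). ∎

### C.2 A gap in the norms selects a reference student

Let $\vartheta>0$ be a small number, to be chosen in terms of the constants and $\beta$. Set $\epsilon_0=\frac12\vartheta^{4K+12}$, and suppose that $\epsilon_g\le\epsilon_0$ at a time $t_0$.

One of the $K+1$ intervals $(\vartheta^{i+1},\vartheta^i]$, $1\le i\le K+1$, contains none of the norms $|w_k|$. Put $d=\vartheta^{i+1}$, so that $\vartheta^{K+2}\le d\le\vartheta^2$. Call a unit *small* if $|w_k|\le d$ at time $t_0$, and *large* otherwise. Large units have $|w_k|>d/\vartheta$. Let $I_m$ be the set of large units with $m(k)=m$ at time $t_0$.

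Since $\|\Delta\|^{1/2}\le\vartheta d$, Lemma 6 and Cauchy–Schwarz give

$$\sum_k|v_k|\le C\vartheta d,\qquad\Big|\sum_{k:\,m(k)=m}|w_k|-|B_m|\Big|\le C\vartheta d .$$

For small $\vartheta$, both bounds are at most $d$, and no $I_m$ is empty. Using the weights at time $t_0$, define $w_j^*=0$ for small $j$, and

$$w_k^*=(|w_k|+b_m)e_m\quad(k\in I_m),\qquad b_m=\frac1{|I_m|}\Big(|B_m|-\sum_{k\in I_m}|w_k|\Big).$$

Then $\sum_{k\in I_m}w_k^*=B_m$, and $w_k^*$ is a positive multiple of $e_m$ of norm at least $d/(2\vartheta)$. So $w^*$ is a perfect student.

We now keep $w^*$, the sets $I_m$ and the labels "small" and "large" fixed. Put $z=w-w^*$, let $\bar z_m$ be the mean of the $z_k$ over $I_m$, and define

$$\Phi=|z|^2,\qquad P=\sum_m\sum_{k\in I_m}|z_k-\bar z_m|^2 .$$

Both are affine in $(Q,R)$ with bounded coefficients. At time $t_0$ we have $z_k=v_k-b_me_m$ on $I_m$, and $\sum_m|I_m||b_m|\le2Kd$. Hence

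$$\Phi(t_0)\le16K^2d^2,\qquad P(t_0)\le C\vartheta^2d^2 .\tag{15}$$

### C.3 Drift estimates hold near the reference student

Consider any $w$ in the ball $\mathcal B=\{|z|<5Kd\}$. The quantities of Sec. C.1 now refer to this $w$. For $k\in I_m$ and small $j$, we have

$$m(k)=m,\qquad\theta_k\le C\vartheta,\qquad|w_k^*|\le2|w_k|,\qquad|w_j|\le C\vartheta|w_k| .$$

Put $\rho_k=(1-a)|w_k^*\cdot x|1_{D_k}\ge0$ and $r_{\rm la}=\sum_{k\text{ large}}r_k$. By (12), $\|\rho_k\|\le2\|r_k\|\le C\|\Delta\|$. By (12) and (13),

$$\|\ell1_{D_k}\|\le C\vartheta^{1/2}\|\Delta\| .\tag{16}$$

For small $j$ and large $k$, (12) and (13) also give

$$\|(v_j\cdot x)1_{D_k}\|\le|w_j|\theta_j\theta_k^{1/2}=\Big(\frac{|w_j|}{|w_k|}\Big)^{1/3}\big(|w_j|\theta_j^{3/2}\big)^{2/3}\big(|w_k|\theta_k^{3/2}\big)^{1/3}\le C\vartheta^{1/3}\|\Delta\| .\tag{17}$$

The same bound holds for $\|r_j1_{D_k}\|$. Next,

$$|I_m|\,\bar z_m=\delta_m-\sum_{j\text{ small},\ m(j)=m}(v_j+|w_j|e_m).$$

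For $k\in I_m$ we have $|w_j|\,\|(e_m\cdot x)1_{D_k}\|\le C\vartheta|w_k|\theta_k^{3/2}\le C\vartheta\|\Delta\|$. Together with (12), (13) and (17), this shows

$$\|(\bar z_m\cdot x)1_{D_k}\|\le C\vartheta^{1/3}\|\Delta\|\qquad(k\in I_m).\tag{18}$$

**Drift of $\Phi$.** Because $w^*$ is a perfect student, $\sum_kg'(\lambda_k)z_k\cdot x=\Delta+\sum_{k\text{ large}}\rho_k$. By (11), positivity and (16),

$$\langle\Delta\rho_k\rangle\ge\langle\ell\rho_k\rangle\ge-C\vartheta^{1/2}\epsilon_g .$$

The second term of (4) is $\eta\langle(\Delta^2+\sigma^2)S\rangle\le2\eta K\epsilon_g+Ks$. Since $\eta_0K<2$, for small $\vartheta$ we obtain

$$\mathcal D\Phi\le-(4-2\eta K-C\vartheta^{1/2})\epsilon_g+Ks\le-c\,\epsilon_g+Ks .\tag{19}$$

**Drift of $P$.** The vectors $z_k-\bar z_m$ sum to zero over $I_m$. In the first term of (4), we may therefore replace $g'(\lambda_k)$ by $g'(\lambda_k)-g'(\nu_m)$. This difference is at most $1_{D_k}$ in absolute value, and its product with $z_k\cdot x$ is $r_k+\rho_k$. By (11), positivity, (16) and (18), the first term of (4) is at most

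$$-2\sum_{k\text{ large}}\langle\Delta(r_k+\rho_k)\rangle+C\vartheta^{1/3}\epsilon_g\le-2\|r_{\rm la}\|^2+C\vartheta^{1/3}\epsilon_g .$$

The second term is $\eta\langle(\Delta^2+\sigma^2)V\rangle$, where $V$ is the sum over $m$ of the squared deviations of the numbers $g'(\lambda_k)$, $k\in I_m$, from their mean. These numbers lie in $[0,1]$, and within each $I_m$ they coincide outside $D=\bigcup_{k\text{ large}}D_k$. Hence $V\le\frac K41_D$ and $\eta V\le\frac121_D$.

Now $\mathbb P(D)\le C\vartheta$. By (11), (16) and (17),

$$\tfrac12\|\Delta1_D\|^2\le\|r_{\rm la}\|^2+\|(\Delta-r_{\rm la})1_D\|^2\le\|r_{\rm la}\|^2+C\vartheta^{2/3}\epsilon_g .$$

Adding the two terms gives

$$\mathcal DP\le-\|r_{\rm la}\|^2+C\vartheta^{1/3}(\epsilon_g+s).\tag{20}$$

**A potential that does not depend on $w^*$.** Define

$$H(w)=\sum_k|w_k|^2-2\sum_m\max_{k:\,m(k)=m}w_k\cdot B_m,\qquad\Sigma=4\epsilon_g-\eta\langle\Delta^2S\rangle-s\Gamma .$$

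Call $k\in I_m$ *heavy* if $|w_k^*|\ge|B_m|/(2K)$. Some $k\in I_m$ has $|w_k^*|\ge|B_m|/K$, and $\mathcal B$ has radius at most $5K\vartheta^2$. So each maximum in $H$ is attained at a heavy unit. On $\mathcal B$ we thus have $H=\min_\iota H_\iota$, where $\iota=(k_1,\dots,k_M)$ ranges over choices of one heavy unit from each $I_m$, and

$$H_\iota=\sum_k|w_k|^2-2\sum_mw_{k_m}\cdot B_m .$$

Since $\langle S\rangle=\Gamma$, Eq. (4) gives

$$\mathcal DH_\iota=-\Sigma-2\sum_m\frac{|B_m|}{|w^*_{k_m}|}\langle\Delta\rho_{k_m}\rangle,\qquad\text{so that}\qquad|\mathcal DH_\iota+\Sigma|\le C\|\Delta\|\,\|r_{\rm la}\| .\tag{21}$$

### C.4 The epochs add up to the sum rule

Work on the event of Lemma 1 with $W=\sum_m|B_m|+2$. Every ball $\mathcal B$ lies inside $\{|w|<W\}$. Take $N$ so large that, over time intervals of length at most $2d^2/s$, the error in (5) for $\Phi$, $P$ and $H_\iota$ is at most $\vartheta d^2$. This can be done uniformly, because $d\ge\vartheta^{K+2}$.

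Start an epoch at a time $t_0$ with $\epsilon_g(t_0)\le\epsilon_0$. For $t\le t_0+2d^2/s$, up to and including the first exit from $\mathcal B$, Eqs. (15) and (19) give

$$\Phi(t)+c\int_{t_0}^t\epsilon_g\le(16K^2+2K+1)d^2<25K^2d^2 .\tag{22}$$

So there is no exit, and $\epsilon_g\le C\Phi\le\beta$ throughout. By (22), some $t_1\in[t_0+d^2/s,\,t_0+2d^2/s]$ has $\epsilon_g(t_1)\le Cs$. We choose $s_0$ with $Cs_0\le\epsilon_0$, and start the next epoch at $t_1$. By induction from $t_0=0$, the epochs cover the whole time horizon.

Within an epoch, (15), (20), (22) and $P\ge0$ imply

$$\int_{t_0}^{t_1}\|r_{\rm la}\|^2\le C\vartheta^{1/3}d^2 .$$

By (21), (22) and Cauchy–Schwarz, every $H_\iota$ then satisfies

$$\Big|H_\iota(t)-H_\iota(t_0)+\int_{t_0}^t\Sigma\Big|\le C\vartheta^{1/6}d^2\qquad(t_0\le t\le t_1).$$

The integral does not depend on $\iota$, so the same bound holds for the minimum $H$.

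Now sum over the epochs. The function $H$ is the same in all of them and is bounded, so its increments telescope. In a complete epoch, $d^2\le s(t_1-t_0)$. In the last, incomplete epoch, $d^2\le1$. Therefore

$$\Big|\int_0^t\Sigma\Big|\le C\vartheta^{1/6}st+C .$$

Choosing $\vartheta$ with $C\vartheta^{1/6}\le\beta$ proves (7), and hence (i).

For (ii), decrease $s_0$ so that $s_0\Gamma\le(4-2\eta_0K)\epsilon_0$. Until the first step with $\epsilon_g\le\epsilon_0$, we have $(4-2a^2\eta K)\epsilon_g\ge s\Gamma$. From that step on, part (i) applies by the strong Markov property. Adding the two time integrals proves the lower bound. ∎

## D Proof of Theorem 4

In this appendix, constants depend only on $g,T,K,\eta_0$. The index $j$ runs over the surplus units $M+1,\dots,K$, and $m,n$ run over the indices of $\psi$. Put

$$z=w-w^*,\qquad y_m=z_m\ \ (m\ge1),\qquad y_0=\frac1{\sqrt L}\sum_jw_j,\qquad\omega=\sum_j|w_j|^2 .$$

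For a family of vectors $v=(v_m)$, let $\ell(v)=\sum_m\psi_m\,v_m\cdot x$. Let $q=\frac12g''(0)\sum_j\lambda_j^2$. The superscripts $\parallel$ and $\perp$ denote components in and orthogonal to the teacher's span.

### D.1 The linear and quadratic parts cannot cancel

We claim that, for all $v$ and all surplus weights,

$$\|\ell(v)+q\|\ge c\,\big(|v|+|g''(0)|\,\omega\big).\tag{23}$$

By rotation invariance we may fix the dimension. By the scaling $(v,w_j)\mapsto(\kappa^2v,\kappa w_j)$ and compactness, it suffices to show that $\ell(v)+q\equiv0$ forces $q=0$ and $v=0$.

Since $\ell(v)$ grows at most linearly in $x$, we get $q=0$. The $\nu_m$ are independent coordinates, $g'$ is not constant, and $g'(0)\ne0$. So the functions $\psi_m$ are linearly independent. This gives $v^\perp=0$, and it also shows that $A$ is positive definite.

Write $v_m\cdot x=\sum_{n\ge1}c_{mn}\nu_n$. For distinct $m,n\ge1$, differentiating $\ell(v)\equiv0$ in $\nu_m$ and $\nu_n$ gives $c_{mn}g''(\nu_m)+c_{nm}g''(\nu_n)\equiv0$. As $g'$ is bounded and not constant, $g''$ is not constant, so $c_{mn}=0$. On the $m$th coordinate axis there remains $c_{mm}g'(\nu_m)+c_{0m}\psi_0\equiv0$, so these coefficients vanish too. This proves (23).

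Let $Y=|y|+\omega$, so that $|z|^2\le Y$ for $|z|\le1$. Taylor's formula gives

$$\|\Delta-\ell(y)-q\|_4\le C|z|Y .$$

Moreover $\|\ell(y)+q\|\ge cY$. This is (23) if $g''(0)\ne0$; otherwise $L\le1$, and we use $\omega\le|y|^2$. Hence, for small $|z|$,

$$\|\Delta\|\asymp\|\Delta\|_4\asymp Y\ge|z|^2 .\tag{24}$$

### D.2 The student stays near the teacher

Write $\approx$ for equality up to $O(|z|(\epsilon_g+s))$. Define

$$X_{mn}=y_m^\perp\cdot y_n^\perp,\qquad P=\sum_j|w_j-\bar w|^2,\qquad\bar w=y_0/\sqrt L,$$

with $P=0$ if $L=0$. The update of $y_m$ carries the factor $g'(\lambda_m)$ for $m\ge1$, and $L^{-1/2}\sum_jg'(\lambda_j)$ for $m=0$. Each factor differs from $\psi_m$ by $O(|z|)$ in $L^4$. So (4) and (24) give

$$\mathcal DX_{mn}\approx-\big\langle\Delta\,(\psi_my_n^\perp+\psi_ny_m^\perp)\cdot x\big\rangle+\eta\big\langle(\Delta^2+\sigma^2)\psi_m\psi_n\big\rangle,\tag{25}$$

$$\mathcal D|y^\parallel|^2\approx-2\langle\Delta\,\ell(y^\parallel)\rangle,\qquad\mathcal DP\approx-4\langle\Delta q\rangle .\tag{26}$$

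The function $|y^\parallel|^2$ depends only on $R$, so it has no second term in (4). For $P$, the second term is $O(|z|^2(\epsilon_g+s))$. Its first term follows from

$$\sum_jg'(\lambda_j)(w_j-\bar w)\cdot x=\sum_j\big(g'(\lambda_j)-g'(0)\big)(w_j-\bar w)\cdot x=2q+O(|z|Y)\quad\text{in }L^2 .$$

Let $H=|y|^2+P/2$. Since $|z|^2=|y|^2+P$, we have $|z|^2/2\le H\le|z|^2$. Adding (25) and (26) with these weights yields

$$\mathcal DH\approx-2\langle\Delta(\ell(y)+q)\rangle+\eta\langle(\Delta^2+\sigma^2)|\psi|^2\rangle\approx-4\epsilon_g+\eta\langle(\Delta^2+\sigma^2)|\psi|^2\rangle .$$

Now $\eta|\psi|^2\le\eta_0KG^2<2$. For small $\delta$ and $|z|\le2\delta$, it follows that

$$\mathcal DH\le-c\,\epsilon_g+Cs\le-c'H^2+Cs .\tag{27}$$

Choose $s_0$ so that $Cs_0\le\delta^2/2$, and so that the right-hand side of (27) is at most $-s$ when $H\ge\delta^2$. Work on the event of Lemma 1 with $W=|w^*|+1$.

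Suppose that $H$ first reaches $2\delta^2$ at time $t'$. Let $t''$ be the supremum of the earlier times with $H\le\delta^2$, and pick such a time in $[t''-1,t'']$. Applying (5) from that time gives

$$H(t')\le\delta^2+Cs-s(t'-t'')+CN^{-1/4}(2+t'-t'')<2\delta^2$$

for large $N$. This is a contradiction, so $|z|<2\delta$ throughout.

For large $N$, (5) now shows that $|\overline{\mathcal DU}|\le C(\delta s+1/t)$ for every polynomial $U$ used here. With (27), this gives $\overline{\epsilon_g}\le C(s+1/t)$. Consequently,

$$\mathcal DU\approx F\quad\text{implies}\quad|\overline F|\le C(\delta s+1/t).\tag{28}$$

### D.3 Only the orthogonal linear modes contribute

Define vectors orthogonal to the teacher's span by

$$v_m=g''(0)\sum_{n,j}(A^{-1})_{mn}\,\langle\psi_n\lambda_j\rangle\,w_j^\perp .$$

The coefficients $\langle\psi_n\lambda_j\rangle$ are linear in $R$ and are $O(|w_j|)$. For any vector $u$ orthogonal to the teacher's span, Gaussian averaging gives

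$$\langle q\,\psi_n\,u\cdot x\rangle=g''(0)\sum_j\langle\psi_n\lambda_j\rangle\,w_j^\perp\cdot u=\langle\ell(v)\,\psi_n\,u\cdot x\rangle,\qquad\langle\ell(y^\parallel)\,\psi_n\,u\cdot x\rangle=0 .$$

Thus $\chi=\ell(y^\parallel-v)+q$ is orthogonal to $\ell(y^\perp+v)$, and these two functions add up to $\ell(y)+q$.

The polynomial $U_1=\sum_my_m^\perp\cdot v_m$ has degree at most three in $(Q,R)$, and it satisfies $\mathcal DU_1\approx-\langle\Delta\,\ell(v)\rangle$. Indeed, differentiating the factors $v_m$ produces gradients of size $O(|y||z|)$, and $\partial U_1/\partial Q=O(|z|)$. Combining this with (26),

$$\mathcal D\big(|y^\parallel|^2+P/2-2U_1\big)\approx-2\langle\Delta\chi\rangle\approx-2\|\chi\|^2 .$$

By (23), $\|\chi\|\ge c(|y^\parallel|+|g''(0)|\omega)$. Hence $\|\Delta-\ell(y^\perp)\|\le C\|\chi\|+C|z|\,\|\Delta\|$, and (28) gives

$$\overline{\|\Delta-\ell(y^\perp)\|^2}\le C(\delta s+1/t).$$

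By Cauchy–Schwarz, replacing $\Delta$ by $\ell(y^\perp)$ in the time averages of $\epsilon_g$ and of (25) costs $O(\mathcal E)$, where $\mathcal E=\delta^{1/2}s+\delta^{-1/2}/t$. After this replacement, $\epsilon_g$ becomes $\frac12\operatorname{tr}(AX)$, and the right-hand side of (25) becomes $(sA-\mathcal LX)_{mn}$. By (28),

$$\overline{\epsilon_g}=\tfrac12\operatorname{tr}(A\overline X)+O(\mathcal E),\qquad\mathcal L\overline X=sA+O(\mathcal E).$$

Finally, for every symmetric $X$,

$$\operatorname{tr}(X\mathcal LX)=2\langle|X\psi|^2\rangle-\eta\langle(\psi^\top X\psi)^2\rangle\ge(2-\eta_0KG^2)\,\lambda_{\min}(A)\,|X|^2 .$$

So $\mathcal L^{-1}$ exists and is bounded uniformly in $\eta\le\eta_0$. Choosing $\delta$ small in terms of $\beta$ proves (9). ∎

## E Proof of Proposition 5

For the ReLU and vectors $u,v$ at angle $\theta$,

$$\langle g(v\cdot x)\,g'(u\cdot x)\,x\rangle=\frac1{2\pi}\Big(|v|\sin\theta\,\frac u{|u|}+(\pi-\theta)v\Big).$$

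Hence $\nabla\epsilon_g$ is Lipschitz, uniformly in $N$, while all norms lie in $[\kappa/2,2/\kappa]$.

Stop SGD when its distance from the gradient descent iterate exceeds a constant $\delta\le\kappa/2$. Until then, each SGD step is a gradient step plus a martingale difference with second moment $O(\eta^2/N)$. Over $\tau N/\eta$ steps, the martingale has second moment $O(\eta)$. By Doob's inequality and the discrete Grönwall inequality, the two trajectories stay within $\delta$ of each other with probability $1-O(\eta)$.

Since $\|\Delta\|$ is $\sqrt K$-Lipschitz in $w$, choosing $\delta$ small in terms of $\epsilon_0$ finishes the proof. ∎

## References

[1] S. Goldt, M. S. Advani, A. M. Saxe, F. Krzakala and L. Zdeborová. Generalisation dynamics of online learning in over-parameterised neural networks. arXiv:1901.09085, 2019.

[2] S. Goldt, M. S. Advani, A. M. Saxe, F. Krzakala and L. Zdeborová. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. *NeurIPS*, 2019.

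[3] M. Biehl and H. Schwarze. Learning by on-line gradient descent. *J. Phys. A*, 28:643–656, 1995.

[4] D. Saad and S. A. Solla. On-line learning in soft committee machines. *Phys. Rev. E*, 52:4225–4243, 1995.

[5] R. Veiga, L. Stephan, B. Loureiro, F. Krzakala and L. Zdeborová. Phase diagram of stochastic gradient descent in high-dimensional two-layer neural networks. *NeurIPS*, 2022.

[6] G. Ben Arous, R. Gheissari and A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. *NeurIPS*, 2022.

[7] M. Straat and M. Biehl. On-line learning dynamics of ReLU neural networks using statistical physics techniques. arXiv:1903.07378, 2019.

[8] J. Huang, B. Loureiro and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.

[9] A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 48, 2020.

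[10] G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

[11] Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

[12] J. Zhang, C. Mao and D. Mukherjee. Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384, 2026.

[13] I. Safran, G. Yehudai and O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. *COLT*, 2021.

[14] M. Zhou, R. Ge and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*, 2021.

[15] W. Xu and S. S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. *COLT*, 2023.

[16] Z. Zhu, F. Liu and V. Cevher. How gradient descent balances features: a dynamical analysis for two-layer neural networks. *ICLR*, 2025.

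[17] S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*, 2019.

[18] Z. Ding, Y. Chen, Q. Li and X. Zhu. Error lower bounds of constant step-size stochastic gradient descent. arXiv:1910.08212, 2019.

[19] A. Défossez and F. Bach. Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. *AISTATS*, 2015.

[20] I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.
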